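# R-Superlinear Convergence Rates for Reduced Hessian SQP with the Positive Curvature Update Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Byrd proved R-linear convergence of reduced Hessian successive quadratic programming with their positive curvature update criterion. We consider a run that converges to a regular minimizer with Lipschitz second derivatives and $m$ degrees of freedom. Its error is shown to be eventually at most $\exp(-k^2/(8000m))$, and for $m=1$ its R-order is at least $2^{1/3}$. No bound on the quasi-Newton matrices is assumed. The results hold for the $l_1$ merit function with a second order correction. They also hold for the Fletcher merit function when the penalty parameter is large enough and, if updated monotonically, satisfies a growth condition weaker than boundedness. Examples show that the order $k^2$ for $m\ge2$ and the R-order $2^{1/3}$ are best possible, and that two-step Q-superlinear convergence can fail on an open set of initial data.

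**Key words.** constrained optimization, quasi-Newton methods, reduced Hessian algorithms, successive quadratic programming, superlinear convergence

**AMS subject classifications.** 65K05, 90C30, 90C53, 90C55

## 1. Introduction

We study how fast reduced Hessian successive quadratic programming (RHSQP) converges on the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^t$ and $m=n-t\ge1$. These methods keep an $m\times m$ approximation $B_k$ to the Hessian of the Lagrangian $L(x,\lambda)=f(x)+\lambda^Tc(x)$ on the tangent space of the constraints. They are therefore attractive when $n$ is large and $m$ is small.

The secant information for $B_k$ can be collected along the tangent space, at the cost of additional gradients. For this null space secant strategy, two-step Q-superlinear convergence was proved locally by Coleman and Conn [6], and with line searches and arbitrary positive definite initial matrices by Byrd and Nocedal [5]. Biegler, Nocedal and Schmid [1] obtained one-step superlinear convergence by also approximating a cross term, again with additional gradients at some iterations. Liu and Li [10] studied a cautious update for nonconvex problems.

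The step secant strategy uses only the gradients at the iterates. Its information is contaminated by the part of the step that restores feasibility, so some updates must be skipped. Nocedal and Overton [12] update only when the contamination is below a summable tolerance, and they prove local two-step Q-superlinear convergence. Xie and Byrd [15] introduced the more permissive *positive curvature criterion*, which performed better in their tests. Their main result [15, Theorem 4.12] is R-linear convergence for the $l_1$ and Fletcher merit functions. They leave superlinear convergence to a second paper. We are not aware of a published version of that paper, or of a superlinear rate for this criterion.

The difficulty is that the criterion accepts secant pairs with relative error of order one, and may do so infinitely often. Arguments based on summable errors then do not apply.

Our results concern a regular minimizer $x^*$, that is, one with independent constraint gradients and a positive definite reduced Hessian. The second derivatives, null space basis and multiplier estimate are assumed Lipschitz near $x^*$. We use either the Fletcher merit function with a sufficiently large penalty parameter $\nu_k$, or the $l_1$ merit function with a second order correction.

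- Suppose $x_k\to x^*$ and, if $\nu_k$ is updated monotonically, $\nu_k\|x_k-x^*\|^2\to0$. Then
$$\|x_k-x^*\|\le\exp\left(-\frac{k^2}{8000\,m}\right)\tag{1.2}$$
for all large $k$ (Theorem 4.7). For $m=1$ the R-order is at least $2^{1/3}$ (Theorem 4.8). For the Fletcher function the algorithm is that of [15], unchanged.
- These suppositions hold for every positive definite $B_1$ if $x_1$ is close enough to $x^*$, in a sense depending on $B_1$ and the initial penalty parameter (Theorem 4.2). This needs neither the line search hypothesis [15, Assumption 4.2] nor bounded penalty parameters.
- The analysis includes nonmonotone penalty parameters, which gave the better numerical results in [15] but were not analyzed there.
- Two-step Q-superlinear convergence is false in general for this criterion (Theorem 5.1). The R-order $2^{1/3}$ and, for $m\ge2$, the order $k^2$ in (1.2) cannot be improved.

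For comparison, the explicit rates for BFGS with the usual secant pairs in [7, 14] have the form $\exp(-\Omega(k\log k))$. Jin and Yu [8] extended such rates to linear equality constraints. Rates $\exp(-\Omega(k^2))$ and faster are obtained in [9, 13] by choosing the pairs with second derivative information. All of those bounds are nonasymptotic, whereas (1.2) is asymptotic.

Section 2 describes the algorithm, and Section 3 gives estimates for one iteration. Local convergence and the rates are proved in Section 4. Section 5 contains the examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$, and $A=(\nabla c_1,\dots,\nabla c_t)$. A subscript $k$ denotes evaluation at $x_k$. As in [15], $S_1$ is the set of iterations at which the BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}\tag{1.3}$$

is made, and $S_2$ is the set at which it is skipped.

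## 2. The Update Criterion and RHSQP with Merit Functions

Let $Z(x)\in R^{n\times m}$ and $Y(x)\in R^{n\times t}$ satisfy

$$A^TZ=0,\qquad \operatorname{rank}Z=m,\qquad A^TY=I.\tag{2.1}$$

No orthogonality is required. The multiplier estimate is $\lambda(x)=-Y(x)^Tg(x)$ and the reduced gradient is $r(x)=Z(x)^Tg(x)$. Thus

$$Z(x)^T\nabla_xL(x,\lambda)=r(x)\ \text{ for all }\lambda,\qquad Y(x)^T\nabla_xL(x,\lambda(x))=0.\tag{2.2}$$

The search direction is

$$d_k=Z_kp_k+v_k,\qquad p_k=-B_k^{-1}r_k,\qquad v_k=-Y_kc_k.\tag{2.3}$$

For a step length $\alpha_k$, the step secant pair is

$$s_k=\alpha_kp_k,\qquad y_k=Z_k^T\big(\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)\big).\tag{2.4}$$

We state the criterion in a form that includes [15, (2.13)–(2.14)].

**Positive Curvature Criterion.** For constants $\zeta_1\ge\zeta_2>0$,

$$s_k^Ty_k>\zeta_2\|\alpha_kv_k\|^2\quad(k\in S_1),\qquad s_k^Ty_k\le\zeta_1\|\alpha_kv_k\|^2\quad(k\in S_2).\tag{2.5}$$

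The $l_1$ and Fletcher merit functions are

$$\phi_\mu(x)=f(x)+\mu\|c(x)\|_1,\qquad \Phi_\nu(x)=L(x,\lambda(x))+\tfrac{\nu}{2}\|c(x)\|^2.$$

When the latter is used, $\lambda(\cdot)$ is taken to be continuously differentiable, with Jacobian $\lambda'$. The directional derivatives are

$$\begin{aligned}D\phi_\mu(x_k;d_k)&=-p_k^TB_kp_k+\lambda_k^Tc_k-\mu\|c_k\|_1,\\ D\Phi_\nu(x_k;d_k)&=-p_k^TB_kp_k+c_k^T\lambda_k'd_k-\nu\|c_k\|^2.\end{aligned}\tag{2.6}$$

Put

$$\bar\mu_k=\|\lambda_k\|_\infty,\qquad \bar\nu_k=\frac{c_k^T\lambda_k'd_k-\frac12p_k^TB_kp_k}{\|c_k\|^2},$$

with $\bar\nu_k=-\infty$ if $c_k=0$. Given $\rho>0$ and $\nu_0\ge0$, the *monotone rule* is

$$\nu_k=\begin{cases}\nu_{k-1}&\text{if }\nu_{k-1}\ge\bar\nu_k+\rho,\\ \bar\nu_k+2\rho&\text{otherwise,}\end{cases}\tag{2.7}$$

and the *nonmonotone rule* is

$$\nu_k=\max\{\nu_0,\bar\nu_k+\rho\}.\tag{2.8}$$

The rules for $\mu_k$ are obtained by replacing $\nu$ with $\mu$. Either rule makes $d_k$ a descent direction for the current merit function, which we denote by $\varphi_k$.

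**Algorithm 2.1.** Choose $\eta\in(0,\frac12)$, $0<\tau\le\tau'<1$, a point $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\dots$:

1. Compute $d_k$ by (2.3) and the penalty parameter by the chosen rule.
2. Test $\alpha_k=1$ and $x_{k+1}=x_k+d_k$ in the condition
$$\varphi_k(x_{k+1})\le\varphi_k(x_k)+\eta\alpha_kD\varphi_k(x_k;d_k).\tag{2.9}$$
3. If the test fails and the $l_1$ function is used, test $\alpha_k=1$ and $x_{k+1}=x_k+d_k+\hat v_k$, where $\hat v_k=-Y_kc(x_k+d_k)$.
4. If no point has been accepted, repeatedly replace $\alpha_k$ by a number in $[\tau\alpha_k,\tau'\alpha_k]$ until $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2.9).
5. Compute (2.4). Apply (1.3) or set $B_{k+1}=B_k$, in accordance with (2.5). □

Step 3 is the standard second order correction (see [5]), and it is our only addition to the line search of [15]. Section 5.3 shows that the $l_1$ version can converge just linearly without it. We disregard runs in which $r_k=0$ and $c_k=0$ for some $k$, since they stop at a Kuhn–Tucker point.

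## 3. Estimates for One Iteration

The following assumption is in force in Sections 3 and 4.

**ASSUMPTION 3.1.**

1. *$c(x^*)=0$, $A(x^*)$ has full rank, and $\nabla_xL(x^*,\lambda^*)=0$.*
2. *$H^*=Z(x^*)^TG^*Z(x^*)$ is positive definite, where $G^*=\nabla_{xx}^2L(x^*,\lambda^*)$.*
3. *Near $x^*$, $Y$ is bounded, and $Z$, $\lambda(\cdot)$ and the second derivatives of $f$ and $c$ are Lipschitz continuous.*

These conditions are contained in [15, Assumption 4.1], except for the Lipschitz continuity of the second derivatives. That property is not listed there, but it is used in the expansion [15, (4.15)].

Replacing $Z$ by $Z{H^*}^{-1/2}$ and $B_k$ by ${H^*}^{-1/2}B_k{H^*}^{-1/2}$ changes neither the iterates nor the criterion. We therefore assume $H^*=I$. Define

$$e_k=\|r_k\|+\|c_k\|,\quad \sigma_k=\|x_k-x^*\|+\|\alpha_kd_k\|,\quad \omega_k=\frac{\|c_k\|}{\|p_k\|},\quad q_k=\frac{p_k^TB_kp_k}{p_k^Tp_k}.$$

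If $p_k=0$, we set $\omega_k=\infty$ and do not use $q_k$. In this section, constants and $O(\cdot)$ terms are independent of $B_k$ and $\nu_k$.

By (2.2), the derivative of $(r,c)$ at $x^*$ has block rows $Z(x^*)^TG^*$ and $A(x^*)^T$, so it is nonsingular. Hence, for $x_k$ near $x^*$,

$$C^{-1}\|x_k-x^*\|\le e_k\le C\|x_k-x^*\|.\tag{3.1}$$

**LEMMA 3.1.** *If $\sigma_k$ is sufficiently small, then*

$$\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+O(\|\alpha_kd_k\|^2),\tag{3.2}$$

$$\|y_k-s_k\|+\|r_{k+1}-r_k-s_k\|=O(\alpha_k\|c_k\|+\sigma_k\|s_k\|).\tag{3.3}$$

*Proof.* Since $A_k^Td_k=-c_k$, an accepted correction is $O(\|d_k\|^2)$. In all cases, therefore,

$$x_{k+1}-x_k=Z_ks_k+\alpha_kv_k+O(\|\alpha_kd_k\|^2),$$

and (3.2) follows from Taylor's theorem. Next,

$$y_k=Z_k^T\big(G^*+O(\sigma_k)\big)(x_{k+1}-x_k)=s_k+O(\alpha_k\|c_k\|+\sigma_k\|\alpha_kd_k\|).$$

By (2.2),

$$r_{k+1}-r_k-y_k=(Z_{k+1}-Z_k)^T\nabla_xL(x_{k+1},\lambda_k)=O(\sigma_k\|\alpha_kd_k\|).$$

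Since $\|\alpha_kd_k\|=O(\|s_k\|+\alpha_k\|c_k\|)$, we obtain (3.3). □

We measure the matrices by the function of Byrd and Nocedal [4],

$$\psi_k=\operatorname{Tr}B_k-\ln\det B_k-m\ge0.$$

For $s^Tz>0$ let

$$\Delta(s,z)=\frac{z^Tz}{s^Tz}-\ln\frac{s^Tz}{s^Ts}-1,$$

and for $p_k\ne0$ let $\chi_k=\Delta(p_k,B_kp_k)$. Taking the trace in (1.3) and using $\det B_{k+1}=(s_k^Ty_k/s_k^TB_ks_k)\det B_k$ gives

$$\psi_{k+1}=\psi_k-\chi_k+\Delta(s_k,y_k)\qquad(k\in S_1).\tag{3.4}$$

If $\|s\|=1$ and $z=qs+b$ with $b\perp s$, then

$$\Delta(s,z)=(q-1-\ln q)+\|b\|^2/q.\tag{3.5}$$

Thus $\Delta\ge0$, $\Delta=O(\|z-s\|^2)$ for $z$ near $s$, and $\Delta\to0$ forces $\|z-s\|\to0$. Also $\Delta\ge\|z\|-1-\ln\|z\|$, because $q\le\|z\|$. The inequality $a-1-\ln a\ge\max\{a/2-1,\,-1-\ln a\}$ for $a>0$ now gives

$$\exp(-\chi_k-1)\le\frac{\|r_k\|}{\|p_k\|}\le2(\chi_k+1),\qquad \|B_k\|\le2(\psi_k+1),\qquad \|B_k^{-1}\|\le\exp(\psi_k+1).\tag{3.6}$$

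**LEMMA 3.2.** *There are $C_1\ge1$ and $\varepsilon_1\in(0,1]$ such that, for sufficiently small $\sigma_k$:*

1. *if $\omega_k+\sigma_k\le\varepsilon_1$, then $k\in S_1$ and $\Delta(s_k,y_k)\le C_1(\omega_k+\sigma_k)^2$;*
2. *if $k\in S_1$, then $\Delta(s_k,y_k)\le C_1$.*

*Proof.* In part 1, $\|y_k-s_k\|=O((\omega_k+\sigma_k)\|s_k\|)$ and $\|\alpha_kv_k\|=O(\omega_k\|s_k\|)$. For small $\varepsilon_1$ this gives $s_k^Ty_k\ge\frac12\|s_k\|^2>\zeta_1\|\alpha_kv_k\|^2$. Hence $k\in S_1$, and the bound follows from (3.5).

For part 2 we may now suppose $\omega_k>\varepsilon_1/2$. Then $\|s_k\|$ and $\|y_k\|$ are $O(\alpha_k\|c_k\|)$, while (2.5) gives $s_k^Ty_k>\zeta_2\alpha_k^2\|c_k\|^2/\|A_k\|^2$. So $y_k^Ty_k/s_k^Ty_k$ and $s_k^Ts_k/s_k^Ty_k$ are bounded. □

Fix positive constants satisfying

$$\kappa=\tfrac12(\tfrac12-\eta),\qquad \chi_0=-\kappa-\ln(1-\kappa),\qquad \varepsilon_0\le\varepsilon_1/2,\qquad 4C_1\varepsilon_0^2\le\chi_0/2.\tag{3.7}$$

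Case (i) of the next lemma follows the idea of [15, Lemmas 4.8 and 4.9]. Case (ii) is a form of the unit step argument in [5].

**LEMMA 3.3.** *There are $\hat\nu,\vartheta>0$ with the following property. Suppose $\|x_k-x^*\|\le\vartheta$ and either* (i) *$\omega_k\ge\varepsilon_0$ or* (ii) *$q_k\ge1-\kappa$. For the Fletcher function, suppose also that $\nu_k\ge\hat\nu$ and, in case* (ii), *that $\nu_ke_k^2\le\vartheta$. Then $\alpha_k=1$. For the $l_1$ function, $\vartheta$ depends on an upper bound for $\mu_k$.*

*Proof.* We drop the index $k$. In case (i), $\|p\|\le\|c\|/\varepsilon_0$, and in case (ii), $\|p\|\le2\|r\|$. Thus $\|d\|=O(e)$. For $x_+=x+d$ or $x_+=x+d+\hat v$, (2.2) and Taylor's theorem give

$$L(x_+,\lambda)-L(x,\lambda)=-p^TBp+\tfrac12\|p\|^2+O(\|c\|\|d\|+e\|d\|^2).\tag{3.8}$$

For small $e$, any remainder of this form is at most $\frac\kappa2\|p\|^2+C\|c\|^2$. Put

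$$R=\varphi(x_+)-\varphi(x)-\eta D\varphi(x;d),\qquad Q=-(1-\eta)p^TBp+\tfrac{1+\kappa}{2}\|p\|^2.$$

We must show $R\le0$. In case (i), $Q\le\|c\|^2/\varepsilon_0^2$. In case (ii), $Q\le-\frac\kappa2\|p\|^2$, because $(1-\eta)q\ge(\frac12+2\kappa)(1-\kappa)\ge\frac12+\kappa$.

For the Fletcher function take $x_+=x+d$. Then $c(x_+)=O(\|d\|^2)$. The terms $(\lambda(x_+)-\lambda)^Tc(x_+)$ and $c^T\lambda'd$ have the form of the remainder in (3.8). Hence

$$R\le Q+C\|c\|^2+C\nu(\|p\|^4+\|c\|^4)-2\kappa\nu\|c\|^2.$$

Set $\hat\nu=(C+\varepsilon_0^{-2})/\kappa$. In case (i), the fourth order terms total at most $\kappa\nu\|c\|^2$ when $e$ is small, so $R\le0$. In case (ii), for small $\vartheta$,

$$R\le(4C\nu e^2-\kappa/2)\|p\|^2+(C-\kappa\nu)\|c\|^2\le0.$$

For the $l_1$ function it suffices to consider $x_+=x+d+\hat v$, for which $c(x_+)=O(\|d\|^3)$. Since $\mu\ge\|\lambda\|_\infty+\rho$, (2.6) and (3.8) give

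$$R\le Q+C\|c\|^2-(1-\eta)\rho\|c\|_1.$$

This is nonpositive in both cases when $e$ is small. □

Call iteration $k$ *regular* if either $\alpha_k=1$, or both $\omega_k<\varepsilon_0$ and $q_k<1-\kappa$. At a regular iteration with small $\sigma_k$, Lemma 3.2, (3.4), (3.5) and (3.7) show that

$$\alpha_k<1\quad\Longrightarrow\quad k\in S_1,\quad\chi_k\ge\chi_0,\quad\psi_{k+1}\le\psi_k-\chi_k/2.\tag{3.9}$$

Regularity is the only consequence of (2.9) used in Section 4. In particular, no fixed merit function has to decrease along the run.

Finally, $c_k^T\lambda_k'd_k\le C\|c_k\|(\|p_k\|+\|c_k\|)$. Maximizing the resulting bound for $\bar\nu_k$ over $\|p_k\|$ gives

$$\bar\nu_k\le C(1+1/q_k)=O(\exp\psi_k).\tag{3.10}$$

If $p_k=0$, then simply $\bar\nu_k\le C$.

## 4. Local and R-Superlinear Convergence

The rates will be proved for runs with the following properties.

**ASSUMPTION 4.1.** *The iterates of Algorithm 2.1 converge to $x^*$. If the Fletcher function is used, then $\nu_k\ge\hat\nu$ for all large $k$ and, under the monotone rule, $\nu_k\|x_k-x^*\|^2\to0$.*

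In the Fletcher case of [15, Theorem 4.12], the iterates converge and $\nu_k$ is bounded and sufficiently large, so this assumption holds.

### 4.1. A potential function and local convergence

An inaccurate update increases $\psi_k$ by at most a constant. It occurs only when $c_k$ is a significant part of the step, and the unit step then removes almost all of $c_k$. If $\|c_k\|$ is weighted heavily enough, this gain pays for the damage to the matrix.

Fix $\chi_*\in(0,\chi_0]$ such that

$$\chi_k<\chi_*\quad\Longrightarrow\quad\|(B_k-I)p_k\|\le\|p_k\|/10.\tag{4.1}$$

**LEMMA 4.1.** *There is $K_0\ge2$ such that, for every $K\ge K_0$, there are $\Lambda\ge1$ and $\bar\sigma>0$ with the following property. Let*

$$V_k=(\|r_k\|+\Lambda\|c_k\|)\exp(K\psi_k).$$

*If iteration $k$ is regular and $\sigma_k\le\bar\sigma$, then $V_{k+1}\le V_k$. If also $k\in S_1$, then $V_{k+1}\le V_k/2$.*

*Proof.* Write $\hat e_k=\|r_k\|+\Lambda\|c_k\|$. If $\Lambda\ge1$, $\sigma_k$ is small and $\Lambda\sigma_k\le\varepsilon\le1$, Lemma 3.1 gives

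$$\hat e_{k+1}\le\|r_k+s_k\|+\Lambda(1-\alpha_k)\|c_k\|+C_2(\|c_k\|+\varepsilon\|p_k\|),\tag{4.2}$$

with $C_2$ independent of $\Lambda$ and $\varepsilon$. Put $C_3=1+2C_2$, and choose $K_0$ so that

$$(1+3C_3)\exp\big((1-K_0/2)\chi_*\big)\le\tfrac12.$$

Given $K\ge K_0$, choose $\varepsilon\in(0,\varepsilon_0]$ and $\Lambda$ with

$$2C_2\varepsilon\le\frac1{10},\qquad 4C_1\varepsilon^2\le\min\left\{\frac{\chi_*}2,\frac{\ln2}K\right\},\qquad \Lambda=\frac{2(2+C_3)\exp(KC_1)}{\varepsilon}.$$

Take $\bar\sigma\le\varepsilon/\Lambda$ small enough for Lemmas 3.1 and 3.2.

*Case 1. $\alpha_k=1$ and $\omega_k>\varepsilon$.* By (4.2),

$$\hat e_{k+1}\le\|r_k\|+C_3\|c_k\|/\varepsilon\le\hat e_k.$$

This proves the claim if $k\in S_2$. If $k\in S_1$, (3.6) gives $\|r_k\|\le2\exp(\chi_k)\|c_k\|/\varepsilon$, and so

$$\hat e_{k+1}\le(2+C_3)\exp(\chi_k)\|c_k\|/\varepsilon\le\tfrac12\exp(\chi_k-KC_1)\,\hat e_k.$$

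Since $\psi_{k+1}\le\psi_k-\chi_k+C_1$, we obtain $V_{k+1}\le V_k/2$.

Outside Case 1, regularity gives $\omega_k\le\varepsilon_0$, and hence $k\in S_1$.

*Case 2. Case 1 does not hold and $\chi_k\ge\chi_*$.* We have $\psi_{k+1}\le\psi_k-\chi_k/2$. This follows from (3.9) if $\alpha_k<1$, and from $\Delta(s_k,y_k)\le4C_1\varepsilon^2$ if $\alpha_k=1$. By (4.2) and (3.6),

$$\hat e_{k+1}\le\hat e_k+C_3\|p_k\|\le(1+3C_3)\exp(\chi_k)\,\hat e_k.$$

The choice of $K_0$ gives $V_{k+1}\le V_k/2$.

*Case 3. Case 1 does not hold and $\chi_k<\chi_*$.* Now $\alpha_k=1$ by (3.9), so $\omega_k\le\varepsilon$. By (4.1) and (4.2), $\hat e_{k+1}\le\|p_k\|/5\le\|r_k\|/4$. Also $K(\psi_{k+1}-\psi_k)\le4KC_1\varepsilon^2\le\ln2$. Again $V_{k+1}\le V_k/2$. □

**THEOREM 4.2.** *Suppose Assumption 3.1 holds. Fix a symmetric positive definite $B_1$, either penalty rule, and $\mu_0\ge0$ or $\nu_0\ge\hat\nu$. There is a neighborhood of $x^*$, depending on these data, such that every run of Algorithm 2.1 started in it satisfies Assumption 4.1.*

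*Proof.* Let $V_k$ and $\tilde V_k$ be the potentials for $K_0$ and $K_0+1$. Then $e_k\le V_k$ and $V_k\exp\psi_k=O(\tilde V_k)$. Both $V_1$ and $\tilde V_1$ tend to zero as $x_1\to x^*$. Fix a small ball $U$ about $x^*$ on which (3.1) holds. As long as the iterates stay in $U$, $\mu_k$ has a fixed upper bound.

Suppose $x_1,\dots,x_k\in U$ and both potentials are nonincreasing up to index $k$. By (3.1) and (3.6), $\sigma_k=O(V_k)=O(V_1)$. For the Fletcher function, (3.10) gives

$$\nu_ke_k^2\le\Big(\nu_0+C\max_{j\le k}\exp\psi_j\Big)V_k^2\le(\nu_0V_1+C'\tilde V_1)V_k,\tag{4.3}$$

where we used $V_k\le V_j$. The constants do not depend on $k$. If $x_1$ is close enough to $x^*$, it follows that iteration $k$ is regular by Lemma 3.3, that Lemma 4.1 applies to both potentials, and that $x_{k+1}\in U$. By induction this is true for every $k$.

If $S_1$ is infinite, then $V_k\to0$. Otherwise $B_k$ is eventually constant, and Lemma 3.2 gives $\omega_k\ge\varepsilon_0$ for large $k$. For these $k$ we have $\alpha_k=1$ and $\|d_k\|=O(\|c_k\|)$. Thus $\|c_{k+1}\|=O(\sigma_k\|c_k\|)\le\|c_k\|/2$, provided $V_1$ is small. Hence $c_k$, $p_k$ and $r_k=-B_kp_k$ tend to zero, and again $V_k\to0$. The conclusion follows from (3.1) and (4.3). □

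### 4.2. Growth of the matrices

For the rest of Section 4 we fix a run satisfying Assumption 4.1, and constants may depend on the run. Put $\ell_k=\ln(1/e_k)$, so that $\ell_k\to\infty$.

**LEMMA 4.3.** *All sufficiently late iterations are regular, and $\psi_k=o(\ell_k)$. Moreover, with $V_k$ the potential for $K_0$,*

$$\sup_{k\ge j}\max\{e_k,\sigma_k,V_k\}\le\exp\big(-(1-o(1))\ell_j\big)\qquad(j\to\infty).\tag{4.4}$$

*Proof.* By (2.1), $Z_ks_k=(I-Y_kA_k^T)(x_{k+1}-x_k)$, whether or not a correction is used. Hence $\sigma_k=O(e_k+e_{k+1})\to0$.

The parameters $\mu_k$ are bounded because $\lambda_k$ converges. Under the nonmonotone rule, (3.10) bounds $\nu_k$ at the iterations with $q_k\ge1-\kappa$. Under the monotone rule, $\nu_ke_k^2\to0$ by assumption. In every case, Lemma 3.3 shows that late iterations are regular.

By Lemma 4.1, $e_k\exp(K\psi_k)$ is bounded for each $K\ge K_0$. Therefore $\limsup\psi_k/\ell_k\le1/K$ for each such $K$, which proves $\psi_k=o(\ell_k)$. Finally, for $k\ge j$ and $j$ large,

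$$e_k\le V_k\le V_j\le\Lambda\exp(K_0\psi_j-\ell_j),$$

and (4.4) follows. □

We divide the run into stages. For a large index $j$, write $\ell=\ell_j$, and let $j'$ be the first index after $j$ with $\ell_{j'}\ge\frac32\ell$. Let $i$ be the first index $i\ge j$ with $\alpha_i=1$. By (3.9) it exists, and

$$i-j\le2\psi_j/\chi_0.\tag{4.5}$$

Let $W=\{k:i<k<j'\}$, which may be empty. The next lemma shows that all secant pairs in $W$ are very accurate.

**LEMMA 4.4.** *For sufficiently large $j$ and all $k\in W$,*

$$\omega_k+\sigma_k\le\exp(-\ell/3),\qquad (1-o(1))\ell\le\ln(1/\|p_k\|)\le(\tfrac32+o(1))\ell.\tag{4.6}$$

*In addition, $|W|\le\ell$, and both $\max_{j\le k\le j'}\psi_k$ and $\sum_{k\in W}\chi_k$ are at most $\psi_j+C_1+1$.*

*Proof.* Let $k\in W$, and let $k_0\ge i$ be the last index before $k$ with a unit step. Since $k_0+1\in W$, Lemma 4.3 gives $\psi_{k_0+1}=o(\ell)$. By (3.9), $k-k_0=o(\ell)$. Applying (3.2) from $k_0$ to $k-1$ and using (4.4), we get

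$$\|c_k\|\le\exp\big(-(2-o(1))\ell\big).$$

But $e_k>\exp(-3\ell/2)$, so $\|r_k\|\ge e_k/2$. The bounds on $\|p_k\|$ now follow from (3.6), (4.4) and $\psi_k=o(\ell)$. They give $\omega_k\le\exp(-(\frac12-o(1))\ell)$, and (4.6) is proved.

By Lemma 3.2, $W\subset S_1$, so $V_k$ is at least halved at each $k\in W$. On $W$ it lies between $\exp(-3\ell/2)$ and $\exp(-(1-o(1))\ell)$. Hence $(|W|-1)\ln2\le(\frac12+o(1))\ell$, and $|W|\le\ell$.

The sequence $\psi_k$ decreases from $j$ to $i$, and $\psi_{i+1}\le\psi_i+C_1$. Also

$$\sum_{k\in W}\Delta(s_k,y_k)\le C_1\ell\exp(-2\ell/3)\le1.$$

The last assertions follow from (3.4). □

Choose $j_0$ large and define $j_{h+1}=j_h'$. Then $\ell_{j_h}\ge(3/2)^h\ell_{j_0}$, while each stage increases $\psi$ by at most $C_1+1$. Consequently,

$$\psi_k=O(\ln\ell_{j_h}),\qquad \|B_k\|+\|B_k^{-1}\|\le\ell_{j_h}^{O(1)}\qquad(j_h\le k\le j_{h+1}).\tag{4.7}$$

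### 4.3. The length of a stage

For an exact secant pair, the BFGS update replaces the error $E=B^{-1}-I$ by $PEP$, where $P$ is the orthogonal projector onto $s^\perp$. This classical fact [2] is usually combined with the Frobenius norm. We use a regularized determinant instead, so as to count the steps on which the error exceeds a level $\delta>0$. For a symmetric $m\times m$ matrix $E$ and a unit vector $u$, let

$$F(E)=\ln\det(I+E^2/\delta^2)\ge0,\qquad \gamma(E,u)=u^TE^2(\delta^2I+E^2)^{-1}u.$$

**LEMMA 4.5.** *Let $E,E_+$ be symmetric, let $u,u_+$ be unit vectors, and let $P=I-uu^T$. Suppose $\|E_+-PEP\|\le\xi$.*

1. *$F(E_+)\le F(E)-\gamma(E,u)+m\xi/\delta$.*
2. *If $\xi\le\delta/5$, $\|Eu\|\ge\delta$ and $|u_+^TEu|\ge0.9\|Eu\|$, then $\gamma(E,u)+\gamma(E_+,u_+)>1/25$.*

*Proof.* Let $M=I+E^2/\delta^2$. Since $(PEP)^2\preceq PE^2P$,

$$\exp F(PEP)\le\det(uu^T+PMP)=(u^TM^{-1}u)\det M=(1-\gamma(E,u))\det M.$$

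The first equality is Cramer's rule in an orthonormal basis containing $u$. The function $z\mapsto\ln(1+z^2/\delta^2)$ has Lipschitz constant $1/\delta$. Weyl's eigenvalue inequality therefore gives $F(E_+)\le F(PEP)+m\xi/\delta$, which proves part 1.

For part 2, write $u=a+b$ with $a=M^{-1}u$. Diagonalizing $E$ shows that

$$\|a\|\le1,\qquad\|b\|^2\le\gamma(E,u),\qquad\|Ea\|^2\le\delta^2\gamma(E,u).$$

Decompose $u_+=a_++b_+$ in the same way, using $E_+$. Suppose both values of $\gamma$ are at most $1/25$. Since $E-PEP=uu^TE+PEuu^T$,

$$\|Ea_+\|\le\|E_+a_+\|+\xi+2\|Eu\|\le2.4\|Eu\|.$$

It follows that

$$|u_+^TEu|\le|b_+^TEu|+|a_+^TEa|+|b^TEa_+|\le(0.2+0.2+0.48)\|Eu\|,$$

which contradicts the hypothesis. □

**LEMMA 4.6.** *For all large $h$, $\ j_{h+1}-j_h\le16\sqrt{m\ell_{j_h}}$.*

*Proof.* Take $j=j_h$ and use the notation of Lemma 4.4. By (4.5) and (4.7), $j'-j\le|W|+O(\ln\ell)$. We may thus suppose that $W$ is nonempty. Set

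$$\theta=\tfrac1{10}\sqrt{\ell/m},\qquad\delta=\exp(-\theta),\qquad\xi=\exp(-\ell/4),$$

and note that $\ell\xi/\delta\to0$. Let $E_k=B_k^{-1}-I$ and, for $k\in W$, let $u_k=p_k/\|p_k\|$ and $P_k=I-u_ku_k^T$.

The inverse form of (1.3) is

$$B_{k+1}^{-1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)B_k^{-1}\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

By (3.3), (4.6) and (4.7), for $k\in W$,

$$\|E_{k+1}-P_kE_kP_k\|\le\ell^{O(1)}\exp(-\ell/3)\le\xi.\tag{4.8}$$

Summing part 1 of Lemma 4.5 over $W$ gives

$$\sum_{k\in W}\gamma(E_k,u_k)\le F(E_{i+1})+o(1)\le2m\theta+O(\ln\ell).\tag{4.9}$$

Call $k$ *good* if $k,k+1\in W$ and $\chi_k<\chi_*$. By Lemma 4.4 and (4.7), all but $O(\ln\ell)$ elements of $W$ are good. Fix a good $k$, so that $\alpha_k=1$, and drop the index on $B,E,P,u,q$. Write $Bu=qu+b$ with $b\perp u$. By (4.1),

$$|q-1|+\|b\|\le\sqrt2/10<1/7.$$

The identity $u=qB^{-1}u+B^{-1}b$ yields

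$$PB^{-1}b=-qPEu,\qquad 1-q=q\,u^TEu+b^TEu.$$

Therefore

$$(PB^{-1}P+uu^T)(I-B)u=qPEu+(1-q)u=qEu+(b^TEu)u.$$

By (3.3) and (4.6), $r_{k+1}/\|p_k\|=(I-B)u+O(\exp(-\ell/3))$. Multiplying by $B_{k+1}^{-1}$ and using (4.7) and the first inequality in (4.8), we obtain

$$\left\|\frac{p_{k+1}}{\|p_k\|}+E_ku_k\right\|\le\frac17\|E_ku_k\|+\xi.\tag{4.10}$$

Let $N_1$ be the number of good indices with $\|E_ku_k\|\ge\delta$. For these, the right side of (4.10) is at most $\|E_ku_k\|/5$. The sine of the angle between $u_{k+1}$ and $-E_ku_k$ is then at most $1/5$, so part 2 of Lemma 4.5 applies. Each term of (4.9) is counted at most twice, and hence

$$N_1\le100m\theta+O(\ln\ell)=(10+o(1))\sqrt{m\ell}.$$

Let $N_2$ be the number of remaining good indices. For these, (4.10) gives $\|p_{k+1}\|\le2\delta\|p_k\|$. For every $k\in W$, (3.3) gives $\|r_{k+1}\|\le\|r_k\|+2\|p_k\|$, so $\|p_{k+1}\|\le\ell^{O(1)}\|p_k\|$ by (4.7). Multiply these bounds from the first index of $W$ to the last, and compare with (4.6). This gives

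$$N_2(\theta-\ln2)\le(\tfrac12+o(1))\ell+O\big((N_1+\ln\ell)\ln\ell\big).$$

Thus $N_2\le(5+o(1))\sqrt{m\ell}$, and $j'-j\le(15+o(1))\sqrt{m\ell}$. □

### 4.4. The rates of convergence

**THEOREM 4.7.** *If Assumptions 3.1 and 4.1 hold, then the iterates of Algorithm 2.1 satisfy*

$$\|x_k-x^*\|\le\exp\left(-\frac{k^2}{8000\,m}\right)$$

*for all sufficiently large $k$. In particular, they converge R-superlinearly.*

*Proof.* Let $j_h\le k<j_{h+1}$. Since $\ell_{j_{h+1}}\ge\frac32\ell_{j_h}$ for every $h$, Lemma 4.6 gives

$$k\le O(1)+\frac{16\sqrt{m\ell_{j_h}}}{1-\sqrt{2/3}}\le O(1)+88\sqrt{m\ell_{j_h}}.$$

By (4.4), $\ell_k\ge(1-o(1))\ell_{j_h}$. The result follows from (3.1) and $88^2<8000$. □

With one degree of freedom, each update erases the previous matrix, and the convergence is faster.

**THEOREM 4.8.** *If Assumptions 3.1 and 4.1 hold and $m=1$, there is $a>0$ such that $\|x_k-x^*\|\le\exp(-a\,2^{k/3})$ for all sufficiently large $k$.*

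*Proof.* Here $\chi_k=\psi_k$, and an update gives $B_{k+1}=y_k/s_k$ and $\psi_{k+1}=\Delta(s_k,y_k)$. By Lemma 3.2, $B_k$ and $B_k^{-1}$ are bounded. Hence $\sigma_k=O(e_k)$ and $e_{k+1}=O(e_k)$. By (4.5) there are infinitely many unit steps.

Let $j$ be large with $\alpha_j=1$. We claim that some $k\in\{j+1,j+2,j+3\}$ has $\alpha_k=1$ and $e_k=O(e_j^2)$. By (3.2), $\|c_k\|=O(e_j^2)$ at all three indices. If $\omega_k\ge\varepsilon_0$ for $k=j+1$ or $k=j+2$, then $\alpha_k=1$ and $e_k=O(\|c_k\|)$, as required.

Otherwise both updates are made, and $\psi_{j+2},\psi_{j+3}\le4C_1\varepsilon_0^2<\chi_0$. By (3.9), $\alpha_{j+2}=\alpha_{j+3}=1$. From (3.3) and $\omega_{j+1}<\varepsilon_0$ we get

$$|B_{j+2}-1|=O\big(e_j^2/|p_{j+1}|+e_j\big),\qquad |p_{j+2}|=O(e_{j+1})=O(|p_{j+1}|).$$

Therefore $r_{j+3}=(1-B_{j+2})p_{j+2}+O(e_j^2)=O(e_j^2)$, which proves the claim.

Iterating the claim gives indices $k_0<k_1<\cdots$ with $k_{h+1}\le k_h+3$ and $Ce_{k_h}\le(Ce_{k_0})^{2^h}$, where $Ce_{k_0}<1$. The bound $e_{k+1}=O(e_k)$ covers the indices in between. □

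## 5. Examples

### 5.1. Failure of two-step superlinear convergence

Byrd [3] and Yuan [16] showed that reduced Hessian methods need not converge superlinearly in one step. With the positive curvature criterion, two steps need not suffice either. Choose $\theta>0$ with $\zeta_1\theta^2\le1/3$, write $x=(u,w)$, and let

$$c(x)=u^2+w/\theta,\qquad f(x)=\tfrac12u^2+u\,c(x),\qquad Z=(1,-2\theta u)^T,\qquad Y=(0,\theta)^T.\tag{5.1}$$

Then $\lambda(x)=-u$, $r(x)=u+c(x)$ and $\Phi_\nu=\frac12u^2+\frac\nu2c^2$. Assumption 3.1 holds at $x^*=0$, with $H^*=1$.

**THEOREM 5.1.** *Apply Algorithm 2.1 to (5.1) with the Fletcher function, either penalty rule, and $\nu_0\ge\hat\nu$. There is $\beta_0>0$ such that, if*

$$0<c_k<\beta_0,\qquad \tfrac13\le r_k/c_k\le\tfrac12,\qquad |B_k-1|\le c_k^{1/3}\tag{5.2}$$

*holds for $k=1$, then $x_k\to0$ with R-order exactly $2^{1/3}$, and*

$$\limsup_{k\to\infty}\|x_{k+2}\|/\|x_k\|>0.$$

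*The sequences $B_k$, $B_k^{-1}$ and $\nu_k$ are bounded, but $B_k$ does not converge.*

*Proof.* We use $(u,c)$ as coordinates. A unit step gives

$$p=-(u+c)/B,\qquad u_+=u+p,\qquad c_+=p^2.$$

Since $g=(u+c,0)^T+uA$ and $Z^TA(x_+)=2p$, (2.4) gives $y=p-c+3p^2$. An update therefore sets

$$B_+=1-c/p+3p.$$

Suppose (5.2) holds at $k$, and write $\beta=c_k$ and $z=r_k/c_k$. Three unit steps with updates produce the following values. Except where an error term is shown, entries hold up to a factor $1+o(1)$ as $\beta\to0$, uniformly under (5.2).

| index | $u$ | $c$ | $B$ | $p$ |
|---|---|---|---|---|
| $k$ | $(z-1)\beta$ | $\beta$ | $1$ | $-z\beta$ |
| $k+1$ | $-\beta$ | $z^2\beta^2$ | $\frac{z+1}{z}$ | $\frac{z\beta}{z+1}$ |
| $k+2$ | $-\frac{\beta}{z+1}$ | $\frac{z^2\beta^2}{(z+1)^2}$ | $1+\big(\frac{3z}{z+1}-z(z+1)\big)\beta+o(\beta)$ | $\frac{\beta}{z+1}$ |

For small $\beta_0$, these are the steps the algorithm takes. Indeed, $B\ge1-\kappa$ at each of them, so (3.10) keeps the penalty parameter below a fixed bound, and Lemma 3.3(ii) gives unit steps. The first update is made because

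$$s_ky_k=(z(z+1)+o(1))\beta^2>\beta^2/3\ge\zeta_1\|v_k\|^2.$$

The other two are made by Lemma 3.2, since $\omega_{k+1},\omega_{k+2}=O(\beta)$.

After the third step, $c_{k+3}=(1+o(1))\beta^2/(z+1)^2$ and $B_{k+3}=1+O(\beta)$. The exact identity $u_+=-c-(B-1)p$ gives

$$r_{k+3}/c_{k+3}=z^3+z^2-2z+1+o(1).$$

This cubic is decreasing on $[\frac13,\frac12]$ and maps that interval onto $[\frac38,\frac{13}{27}]\subset(\frac13,\frac12)$. Thus (5.2) holds at $k+3$, and $c_k^2/3\le c_{k+3}\le c_k^2$.

By induction the cycle repeats forever. Within each cycle, the norms of the three iterates lie between fixed positive multiples of $\beta$. This proves the statements about $x_k$. The statements about $B_k$ follow from the table, since $(z+1)/z\in[3,4]$. □

The data satisfying (5.2) include an open set of pairs $(x_1,B_1)$. They also include the exact matrix $B_1=H^*$ with $x_1$ arbitrarily close to $x^*$. So the local theorem of [12] does not extend to the positive curvature criterion.

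### 5.2. The order $k^2$

For every $m\ge2$ there are runs covered by Theorem 4.7 with $\|x_k-x^*\|\ge\exp(-k^2)$ for all large $k$. Take

$$x=(u,w)\in R^m\times R,\qquad f=\tfrac12\|u\|^2,\qquad c=w,$$

with coordinate bases $Z,Y$ and a feasible start. Then $c_k=0$, $y_k=s_k$, and every update is made.

Let $B_1^{-1}=I+b_1a_1a_1^T$, where $b_1=\min\{\kappa,1/10\}$ and the unit vector $a_1$ makes an angle $\pi/4$ with $r_1\ne0$. The update replaces $B_k^{-1}-I$ by $P_k(B_k^{-1}-I)P_k$. Hence $B_k^{-1}=I+b_ka_ka_k^T$, with $b_k\le b_1$ and the unit vector $a_{k+1}$ parallel to $P_ka_k$. Unit steps are accepted because $(1-\eta)q_k\ge\frac12$, so

$$r_{k+1}=-b_k(a_k^Tr_k)a_k.$$

Let $T_k$ be the tangent of the angle between the lines spanned by $r_k$ and $a_k$. The corresponding tangent for $p_k$ and $a_k$ is $T_k/(1+b_k)$. Therefore

$$T_{k+1}=\frac{1+b_k}{T_k},\qquad b_{k+1}=\frac{b_k}{1+T_{k+1}^2},\qquad \|r_{k+1}\|=\frac{b_k\|r_k\|}{\sqrt{1+T_k^2}}.$$

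By induction, $|\ln T_k|\le\sum_{j<k}b_j\le5b_1\le\frac12$ and $\frac15\le b_{k+1}/b_k\le\frac45$. Thus $r_k\to0$ and

$$\ln\|r_k\|\ge-\tfrac12(\ln5)k^2-O(k).$$

Since $\frac12\ln5<1$, the claim follows.

### 5.3. The $l_1$ function without a correction

The following instance of the Maratos effect [11] explains step 3. Take

$$f=\tfrac12u^2,\qquad c=w-u^2,\qquad Z=(1,2u)^T,\qquad Y=(0,1)^T,$$

with $B_1=1$ and $\mu_0=\rho=1$. Omit step 3 and backtrack by the factor $1/4$. Then $\lambda=0$, $\mu_k=1$ and $B_k=1$. A step of length $\alpha$ gives

$$u_+=(1-\alpha)u,\qquad c_+=(1-\alpha)c-\alpha^2u^2.$$

Suppose $c=u^2/3>0$. The unit step increases $\phi_1$ from $5u^2/6$ to $u^2$ and is rejected. The step $\alpha=1/4$ decreases $\phi_1$ by $35u^2/96$, which exceeds the required $\eta u^2/3$. It also gives $c_+=u_+^2/3$. Hence $u_k=(3/4)^{k-1}u_1$. So the R-linear conclusion of [15] cannot be improved in general for the uncorrected $l_1$ line search.

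## 6. Conclusions

The positive curvature criterion can accept inaccurate updates infinitely often, and this can destroy two-step Q-superlinear convergence. However, each such update comes with a large reduction in the constraint violation. Under Assumptions 3.1 and 4.1, this is enough for the rate (1.2), and for R-order $2^{1/3}$ when $m=1$. Both orders are attained.

We have not optimized the constant in (1.2), shown that its dependence on $m$ is sharp, or bounded the iteration at which it begins to hold. For distant starting points, convergence to $x^*$ remains a hypothesis, as does the growth condition on the monotone Fletcher parameter. We also do not know whether $B_k$ and $B_k^{-1}$ must stay bounded when $m\ge2$; estimate (4.7) only limits their growth.
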